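# Limit Distribution and Efficiency of the Maximum Likelihood Estimator in a Two-component Log-concave Mixture with an Unknown Null-only Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of a null density and an unknown log-concave density are used to estimate the proportion of non-null effects in large-scale testing. We find the limit distribution of the maximum likelihood estimator when the support of the log-concave component is an unknown proper subinterval of the null support. The null may be known, or may belong to a polynomial exponential family such as the normal family. We assume identifiability and some regularity and tail conditions, and we cap the fitted density at a level that may grow almost exponentially. The log-concave component need not be smooth or curved.

The mixing proportion and the null parameters are then estimated at rate $\sqrt n$. We give a necessary and sufficient condition for the estimator to be asymptotically equivalent to an oracle that knows the support. Under this condition it is asymptotically normal and Wilks' theorem holds. The condition is met when the unknown component is strictly log-concave, and the estimator is then semiparametrically efficient.

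## 1. Introduction

We study the mixture
$$g(x)=(1-p)f_0(x;\xi)+pf(x),\tag{1.1}$$
where the null density $f_0$ is known up to a possibly absent parameter $\xi$, and $f$ is an unknown log-concave density. In a microarray study, $g$ is the density of the test statistics and $p$ is the fraction of differentially expressed genes. Estimates of false discovery rates depend on $p$, so one wants a standard error and a confidence interval for it.

Bordes, Delmas and Vandekerkhove (2006) treated a known null with symmetric $f$, and Bordes and Vandekerkhove (2010) gave an asymptotically normal estimator in that model. Patra and Sen (2016) left $f$ unrestricted and obtained a lower confidence bound for $p$.

Zhou and Yao (2019) proposed (1.1) with a known null. They gave an EM algorithm, studied existence and consistency, and raised the case of unknown $\xi$ as a further problem. For other log-concave mixtures, Chang and Walther (2007) gave an algorithm, Hu, Wu and Yao (2016) proved consistency, and Balabdaoui and Doss (2018) obtained rates after estimating the Euclidean parameters by another method. We know of no earlier limit distribution for the maximum likelihood estimator (MLE) of the mixing proportion in such models.

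The closest work on efficiency is Nguyen and Matias (2014), who took a uniform null and a non-increasing $f$. They showed that the information for $p$ is positive exactly when $f$ vanishes on an interval, computed it, and gave $\sqrt n$-consistent estimators. They conjectured that the bound cannot be attained in their model, since the end of that interval is hard to estimate. When such a null-only region is specified in advance, one can use the estimators of Storey (2002) and Efron (2007).

We show that the log-concave MLE adapts to this region. Under conditions (A1)–(A4) below, which require a null-only region, identifiability, and some regularity of the null and of the tails, we prove the following.

1. The MLE of $(p,\xi)$ converges at rate $\sqrt n$ to a limit that we characterize (Theorem 3.1).
2. It matches the oracle that knows the region if and only if a simple condition holds on the intervals where $\log f$ is affine (Theorem 3.2). Under that condition the likelihood ratio has a chi-square limit (Theorem 3.3).
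3. If $\log f$ is strictly concave on its support, the MLE is efficient (Theorem 3.4).

The main difficulty lies near the ends of the support, where the non-null density may be much smaller than the null. The likelihood is not concave, and its first-order conditions do not stop the fitted support from ending too early. We control this by showing that no substantial line segment fits between the graphs of the true and fitted log-densities.

Section 2 treats identifiability. Section 3 defines the estimator and states the theorems. Section 4 gives examples and Section 5 a short discussion. Proofs are in the Appendix (Section 6).

## 2. Identifiability

Fix a density $f_0$ and an integer $k\ge0$, and let
$$f_0(x;\xi)=\exp\{\xi_1x+\dots+\xi_kx^k-c(\xi)\}f_0(x).$$
The case $k=0$ is a known null. The normal family with unknown mean and variance has $k=2$. Put
$$T(x)=(1,x,\dots,x^k)^\top,\qquad \theta=(\log(1-p)-c(\xi),\,\xi),\qquad b_\theta=e^{\theta^\top T}f_0 ,$$
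so that $b_\theta=(1-p)f_0(\cdot\,;\xi)$. Log-concave functions are taken upper semicontinuous. Stars mark true values, and we write
$$b^*=b_{\theta^*},\qquad u=p^*f^*=e^{\phi},\qquad g^*=b^*+u.$$
Let $G^*$ denote the law with density $g^*$, and also its distribution function.

**(A1)** The density $f_0$ is positive and locally Lipschitz on an open interval $\mathcal X$ and zero elsewhere. The pair $(p,\xi)$ ranges over a compact set $\Theta\subset[0,1]\times\operatorname{int}\{c<\infty\}$, over which the densities $f_0(\cdot\,;\xi)$ are uniformly bounded. The point $(p^*,\xi^*)$ is interior to $\Theta$ in $\mathbb R^{k+1}$, and $\int|x|^\epsilon b^*<\infty$ for some $\epsilon>0$.

**(A2)** The interior $S$ of $\{f^*>0\}$ is a proper subset of $\mathcal X$. We call $Z=\mathcal X\setminus S$ the *null-only region*.

**(A3)** The density $g^*$ has only one representation (1.1) with $(p,\xi)\in\Theta$ and $f$ log-concave.

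**Proposition 2.1.** *Assume (A1) and (A2). If an endpoint $a$ of $S$ lies in $\mathcal X$ and $f^*(x)/|x-a|\to\infty$ as $x\to a$ in $S$, then (A3) holds.*

**Proposition 2.2.** *Assume (A1) and (A2). Then (A3) holds if $\Theta$ is a small enough neighborhood of $(p^*,\xi^*)$.*

**Remark 2.1.** Condition (A2) does not imply (A3) for every $\Theta$. Take $f_0=N(0,1)$ and $f^*=\mathrm{Beta}(4,4)$. The ratio $f^*/f_0$ is $C^2$ with compact support, so $g^*$ is itself log-concave for small $p^*$, and $p=1$ gives a second representation. Remark 2.2 of Zhou and Yao (2019) should therefore be read as uniqueness among components that all satisfy the support condition.

## 3. Maximum Likelihood Estimation

### 3.1 The Estimator

Let $X_1,\dots,X_n$ be an i.i.d. sample from $g^*$, with empirical measure $P_n$, and let
$$\mathcal L_n(p,\xi,f)=\sum_{i=1}^n\log\{(1-p)f_0(X_i;\xi)+pf(X_i)\}.$$
This is unbounded, because $f$ can concentrate at one observation. Let $\mathcal F_n$ be the class of log-concave densities bounded by $M_n$, where
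$$M_n\to\infty,\qquad \log M_n=o(n).$$
The MLE $(\hat p,\hat\xi,\hat f)$ is any maximizer of $\mathcal L_n$ over $\Theta\times\mathcal F_n$. We write $\hat\theta$ for the corresponding value of $\theta$ and $\hat F$ for the distribution function of $\hat f$.

**Proposition 3.1.** *Under (A1)–(A3), the MLE exists, and $|\hat\theta-\theta^*|+\|\hat f-f^*\|_1\to0$ in probability.*

With probability tending to one the cap is inactive. For $k=0$ the MLE is then a fixed point of the EM algorithm of Zhou and Yao (2019), since (6.5) below is the optimality condition of its M step.

Our benchmark is an oracle that knows $Z$. It uses the observations in $Z$ and only counts the others. Its maximum likelihood estimator $\tilde\theta$ solves $\int_ZTb_\theta=P_n(T1_Z)$, and $\tilde p=1-\int b_{\tilde\theta}$. This is the estimator of Storey or Efron with the largest valid choice of region.

Let $W=\mathbb B\circ G^*$ for a Brownian bridge $\mathbb B$, let $e_0=(1,0,\dots,0)^\top$, and put
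$$\mathcal I=\int_ZTT^\top b^*,\qquad Y=\int_ZT\,dW,\qquad \Sigma=\mathcal I^{-1}-e_0e_0^\top,\qquad \mu=\int Tb^*.$$
The matrix $\mathcal I$ is positive definite because $Z$ contains an interval. By the delta method,
$$\sqrt n(\tilde\theta-\theta^*)=\mathcal I^{-1}\sqrt n(P_n-G^*)(T1_Z)+o_P(1)\Rightarrow\tilde t:=\mathcal I^{-1}Y\sim N(0,\Sigma).\tag{3.1}$$

### 3.2 Theoretical Properties

We need one more condition.

**(A4)** (i) $|(\log f_0)'(x)|\le C(1+|x|)^C$ a.e. on $S$, for some $C$. (ii) $\int_S|\phi|^m b^*<\infty$ for every $m$. (iii) If $\phi$ is affine on a half-line, then $b^*/u$ is eventually monotone on it.

Part (ii) allows $f^*$ to jump, or to vanish to any polynomial order, at an end of its support.

Let $\mathcal J$ be the collection of maximal open subintervals of $S$ on which $\phi$ is affine. It may be empty or infinite. Put $w^*=u/g^*$, and on $J\in\mathcal J$ put $d(x)=\min\{1,\operatorname{dist}(x,\partial J)\}$.

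For $t\in\mathbb R^{k+1}$, a *solution at $t$* is a pair $(R,h)$ such that $R$ is continuous on $S$, vanishes outside $\bigcup\mathcal J$, and on each $J\in\mathcal J$:

- **(L1)** $h$ is concave and $dR=w^*\{dW-(t^\top Tb^*+uh)\,dx\}$.
- **(L2)** $R=H'$ for some $H\ge0$. Both $H$ and $(1+|x|)R$ tend to zero at the ends of $J$, and $h$ is locally affine on $\{H>0\}$.
- **(L3)** $\int_J(d\,e^{-|x|})^\epsilon\,h^2u^2/g^*<\infty$ for every $\epsilon>0$.

This is a weighted version, with drift, of the invelope of Groeneboom, Jongbloed and Wellner (2001), in the form found for linear truths by Chen and Wellner (2016). Define
$$\Gamma(t)=Y-\mathcal It+\Gamma_S(t),\qquad \Gamma_S(t)=\int_S\frac{Tb^*}{u}\,dR,$$
where the integral is an improper Riemann–Stieltjes integral.

**Theorem 3.1.** *Assume (A1)–(A4). Almost surely there is exactly one solution at each $t$, the integral $\Gamma_S(t)$ converges, and $\Gamma$ has exactly one zero $\hat t$. Jointly with (3.1),*
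$$\sqrt n(\hat\theta-\theta^*)\Rightarrow\hat t,\qquad \sqrt n(\hat p-p^*)\Rightarrow-\mu^\top\hat t .$$
*Moreover $\sup_x|\hat F(x)-F^*(x)|=O_P(n^{-1/2})$.*

**Theorem 3.2.** *Assume (A1)–(A4). Then $\hat\theta-\tilde\theta=o_P(n^{-1/2})$ if and only if*

**(O)** *every component of $Tb^*/u$ is affine on every $J\in\mathcal J$.*

*In that case $\sqrt n(\hat\theta-\theta^*)\Rightarrow N(0,\Sigma)$. For a known null this gives*
$$\sqrt n(\hat p-p^*)\Rightarrow N\Big(0,\ \frac{1-p^*}{\int_Zf_0}-(1-p^*)^2\Big).\tag{3.2}$$

**Theorem 3.3.** *Assume (A1)–(A4) and (O). Then, with maxima taken within $\Theta\times\mathcal F_n$,*
$$2\Big\{\max_{p,\xi,f}\mathcal L_n(p,\xi,f)-\max_{\xi,f}\mathcal L_n(p^*,\xi,f)\Big\}\Rightarrow\chi^2_1 .$$

Inverting this test gives a two-sided asymptotic confidence set for $p$ that needs no bandwidth and no estimate of $Z$.

**Theorem 3.4.** *Assume (A1)–(A4), and let $\phi$ be strictly concave on $S$. Then (O) holds, and $(\hat p,\hat\xi)$ is regular and efficient in the sense of the convolution theorem. Also, with $S_x=S\cap(-\infty,x]$,*
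$$\sup_x\Big|\hat F(x)-\tilde p^{-1}\Big\{P_n(S_x)-\int_{S_x}b_{\tilde\theta}\Big\}\Big|=o_P(n^{-1/2}).$$

**Remark 3.1.** If $\phi$ is strictly concave and $S=\mathcal X$, the proof of Theorem 3.4 shows that the efficient score is zero. No regular $\sqrt n$-consistent estimator then exists, as in Nguyen and Matias (2014).

## 4. Examples

The first three examples are Models 4, 3 and 5 of Zhou and Yao (2019), with $\Theta=[0,1]$. Proposition 2.1 gives (A3), and the other conditions are immediate.

**Example 4.1.** Let $f_0=N(0,1)$ and let $f^*$ be the density of $\chi^2_3+2$. Then $\phi$ is strictly concave, and all four theorems apply.

**Example 4.2.** Let $f_0=\mathrm{Exp}(1)$ and let $f^*$ be the density of $\mathrm{Exp}(1)+2$. Here $\phi$ is affine on $S$, but $b^*/u$ is constant there. So (O) holds, and (3.2) and Theorem 3.3 apply.

**Example 4.3.** Let $f_0=N(0,1)$ and let $f^*$ be the exponential density of rate $1/2$ shifted by 3. Then $\gamma=b^*/u\propto e^{(x-x^2)/2}$ is strictly convex on $S=(3,\infty)$, so (O) fails. Two integrations by parts give $\Gamma_S=\int\gamma''H\ge0$. Hence $\hat t\ge\tilde t$, and by Theorem 3.2 the inequality is strict with positive probability. The limit law of $\sqrt n(\hat p-p^*)$ is thus stochastically strictly smaller than the normal law in (3.2).

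**Example 4.4.** Let the null be normal with unknown mean and variance. Let $f^*$ be a shifted gamma or Weibull density with shape in $(1,2)$. For every $\Theta$ allowed by (A1), the proportion and both null parameters are estimated efficiently.

## 5. Discussion

Under (A1)–(A4), the first-order behavior of the MLE depends on the curvature of $\log f^*$ only through the intervals where it is affine. When there are none, not knowing the null-only region costs nothing asymptotically.

The limits hold for each fixed $g^*$, and we do not claim uniform coverage. They do not cover $S=\mathcal X$, which includes a mixture of two normals. Condition (A4)(ii) excludes a polynomial null tail in a direction where $S$ is unbounded. Finally, the theorems concern the maximizer, and we do not show that EM reaches it from an arbitrary start.

## 6. Appendix

Positive constants $C,c$ may change from line to line.

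### 6.1 Identifiability

**Proof of Proposition 2.1.** Say $a=\inf S$. Another representation gives a log-concave function $v=u+\beta$ a.e., where $\beta=b^*-(1-p)f_0(\cdot\,;\xi)$ is locally Lipschitz and has finitely many zeros in $\mathcal X$. Just left of $a$ we have $v=\beta>0$, so $\beta(a)\ge0$. Just right of $a$ we have $v(x)\ge\beta(a)+u(x)-C(x-a)>0$. Thus $a$ is interior to the support of $v$, so $v$ is Lipschitz near $a$ with $v(a)=\beta(a)$. This contradicts $u(x)/(x-a)\to\infty$. ∎

**Proof of Proposition 2.2.** Otherwise there are $\theta_j\to\theta^*$, $\theta_j\ne\theta^*$, with $v_j=u+b^*-b_{\theta_j}$ log-concave. Along a subsequence, $v_j/|\theta_j-\theta^*|\to-t^\top Tb^*$ inside $Z$, where $|t|=1$. This limit is nonnegative and has finitely many zeros.

Say $\inf S\in\mathcal X$. Take $x_1<x_2<\inf S$ where the limit is positive, and $x_3\in S$. The ratio $v_j(x_2)/v_j(x_1)$ stays bounded while $v_j(x_3)/v_j(x_2)\to\infty$. This contradicts log-concavity. ∎

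### 6.2 Consistency and Preliminaries

Fix small $\eta,\epsilon_0>0$. From now on $|\theta-\theta^*|\le\eta$. Put $\underline g=\inf_\theta(b_\theta+u)$. Since $\int e^{c|T|}b^*<\infty$, condition (A1) and Hölder's inequality give
$$\int g^*\underline g^{-\epsilon_0}<\infty,\qquad \sup_\theta\int(b_\theta+u)^{1-\epsilon_0}<\infty.\tag{6.1}$$

Let $\mathcal Z$ consist of the functions $\ell_11_A$ and $\ell_11_A\,e^\ell/(b_\theta+e^\ell)$ on $\mathcal X$, where $A$ is an interval, $\ell_1$ and $\ell$ are affine, and $|\ell_1|\le1$ on $A$. Put $\omega(s)=s\sqrt{\log(e+1/s)}$, which is increasing and subadditive.

**Lemma 6.1.** *There are $K_n=O_P(1)$ and $r_n=o_P(1)$ such that, for all $\zeta\in\mathcal Z$ and all mixtures $g$ with parameters in $\Theta\times\mathcal F_n$,*
$$|(P_n-G^*)\zeta|\le K_n\{n^{-1/2}\omega(\|\zeta\|_{L^2(G^*)})+n^{-1}\log n\},\tag{6.2}$$
$$P_n\log(g/g^*)\le r_n-\|g-g^*\|_1^2/4.\tag{6.3}$$

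**Proof.** The ratio $e^\ell/(b_\theta+e^\ell)$ is a monotone transform of $\ell-\log b_\theta$, which ranges in a finite-dimensional space. So $\mathcal Z$ lies in a product of three bounded VC classes and has polynomial uniform covering numbers (van der Vaart and Wellner, 1996, Section 2.6).

For such a class, the expected supremum of $|(P_n-G^*)\zeta|$ over $\|\zeta\|_{L^2(G^*)}\le\sigma$ is at most $C\{n^{-1/2}\omega(\sigma)+n^{-1}\log(e+1/\sigma)\}$ (Giné and Guillou, 2001, Proposition 2.1). By Talagrand's (1996) inequality, for $x\ge1$ the supremum exceeds $Cx$ times this bound with probability at most $(e+1/\sigma)^{-x}$. A union bound over dyadic $\sigma\in[n^{-1/2},1]$ gives (6.2).

For (6.3), let $g^M$ be $g$ with $f$ replaced by $\min(f,M)$. The set $\{f>s\}$ is an interval of length at most $1/s$. By (6.2) its empirical mass is $O_P(1)(1/s+n^{-1}\log n)$, uniformly. With probability tending to one, no interval of length $n^{-3}$ contains two observations. Hence
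$$P_n\log\frac g{g^M}\le\int_M^{M_n}P_n(f>s)\frac{ds}s\le O_P(1)\Big(\frac1M+\frac{\log^2n}n\Big)+\frac{\log M_n}n .$$

Next, $\frac12\log(g^M/g^*)\le\log\{(g^M+g^*)/(2g^*)\}$. For fixed $M$, the functions on the right have an integrable envelope by (6.1). On compact subsets of $\mathcal X$ they are Lipschitz in $(p,\xi)$ and in the bounded unimodal function $\min(f,M)$. So they have finite $L^1$ bracketing numbers and obey a uniform law of large numbers. By Pinsker's inequality their means are at most $-\|g-g^*\|_1^2/8$. Letting $n\to\infty$ and then $M\to\infty$ proves (6.3). ∎

We use the following fact (Cule and Samworth, 2010, Proposition 2). If log-concave densities converge in $L^1$, then the limit is a.e. log-concave and the convergence holds a.e. By concavity, the logarithms then converge locally uniformly inside the limiting support, and the densities eventually share an envelope $Ce^{-c|x|}$.

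**Proof of Proposition 3.1.** For $y\in[0,M_n]^n$, let $f_y$ be the least log-concave function with $f_y(X_i)\ge y_i$. The set $\{y:\int f_y\le1\}$ is compact by Fatou's lemma. Each such $f_y$ lies below a member of $\mathcal F_n$, obtained by inserting a flat top at its mode. So the maximum is attained.

For large $n$ the MLE has at least the likelihood of $g^*$, so (6.3) shows that the fitted mixture tends to $g^*$ in $L^1$. By the fact just cited, every limit point of $(\hat p,\hat\xi)$ yields a representation of $g^*$. Now apply (A3). ∎

Assume (A1)–(A4) from here on. On $S$, the function $V=1+\max\phi-\phi$ is convex and $|x|\le CV$. By (A4) and Cauchy–Schwarz, $\sup_\theta\int_SV^m(b_\theta+u)<\infty$ for every $m$.

**Reduction to a fixed sequence.** By the theorems of Prohorov and Skorokhod, every subsequence has a further subsequence along which the samples can be realized so that, almost surely:

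- the observations are distinct, and $r_n\to0$;
- $K_n$, $P_n\underline g^{-\epsilon_0}$, $P_n|T|^2$ and each $P_n(V^m1_S)$ are bounded;
- $\sqrt n(P_n-G^*)(-\infty,x]\to W(x)$ uniformly, and $\sqrt n(P_n-G^*)(T1_Z)\to Y$.

It suffices to prove our convergence statements along each such sequence. We fix one, let constants depend on it, and take $n$ large.

**Profile fits.** As in Silverman (1982), we free the total mass. Put
$$\Pi(\theta,v)=P_n\log(b_\theta+v)-\int(b_\theta+v),\qquad \mathcal V_n=\{af:f\in\mathcal F_n,\ |a-p^*|\le\eta\}.$$
A *profile fit at $\theta$* is a maximizer of $\Pi(\theta,\cdot)$ over $\mathcal V_n$. It exists as in Proposition 3.1. For small $\eta$, normalizing $b_\theta+v$ gives parameters in $\Theta\times\mathcal F_n$. Since $\log a-a$ is largest at $a=1$, the pair $(\hat\theta,\hat p\hat f)$ maximizes $\Pi$ jointly.

In Sections 6.3–6.5, $v=e^\psi$ is a profile fit at $\theta=\theta_n$, where $|\theta-\theta^*|=O(\delta)$ for a sequence $\delta\to0$ with $\delta\ge n^{-1/2}$. We write
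$$L=\log(1/\delta),\qquad b=b_\theta,\qquad g=b+u,\qquad w=\frac v{b+v},\qquad D=\phi-\psi.$$
Let $G$ be the measure with density $g$, let $\|\zeta\|^2=\int\zeta^2g$, and put
$$E=P_n-G,\qquad \Delta=P_n-(b+v)\,dx=E+(u-v)\,dx .$$

Since $\Pi(\theta,v)\ge\Pi(\theta,u)=\Pi(\theta^*,u)+o(1)$, inequality (6.3) gives $v\to u$ in $L^1$. Hence
$$\psi\to\phi\text{ locally uniformly on }S,\qquad \max(u,v)\le\bar v:=Ce^{-c|x|}.\tag{6.4}$$
In particular, the constraints defining $\mathcal V_n$ are inactive, and every log-concave function lying pointwise between $u$ and $v$ belongs to $\mathcal V_n$.

The first-order conditions follow as in Dümbgen and Rufibach (2009). The function $\psi$ is piecewise affine on a compact domain, with knots at observations; otherwise it could be lowered without changing its values at the data. We count the ends of the domain as knots, and call the closed interval between consecutive knots a *piece*. Put
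$$R_n(x)=\int_{y\le x}w\,d\Delta,\qquad H_n(x)=\int(x-y)_+\,w\,d\Delta .$$
Perturbing $\psi$ by affine functions and by multiples of $(x-\cdot)_+$ gives
$$\int w\,d\Delta=\int yw\,d\Delta=0,\qquad H_n\ge0,\qquad H_n=0\text{ at knots}.\tag{6.5}$$
So $R_n(\tau-)\le0\le R_n(\tau)$ at a knot $\tau$, and both values are at most $w(\tau)/n$ in size.

Finally, $\|\sqrt g-\sqrt{g^*}\|_2=O(\delta)$. Thus (6.2) and Cauchy–Schwarz give, for $\zeta\in\mathcal Z$,
$$|E\zeta|\le C\{\delta\,\omega(\|\zeta\|)+\delta^2L\}\le C\{\delta\sqrt L\,\|\zeta\|+\delta^2L\}.\tag{6.6}$$
We also record that
$$\frac{sg}{b+s}\le\max(s,u)\quad(s\ge0),\qquad \frac s{b+s}\le(s/g)^{\epsilon_0}\quad(s\ge u).\tag{6.7}$$

### 6.3 Local Error Bounds

Put $\rho(v,s)=(v-s)^2/(b+v+s)$. This increases as $s$ moves away from $v$. The next proof slices the likelihood into level sets, as is done for VC-major classes (see Baraud, 2016).

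**Lemma 6.2.** *Let $\ell$ be affine, with $\psi\le\ell\le\phi$ on an interval $A$, or with $\phi\le\ell\le\psi$ on $A$. Replacing $v$ by $e^\ell$ on $A$ increases $\Pi$ by at least $c\int_A\rho(v,e^\ell)-C\delta^2L^2$.*

**Proof.** Call $\zeta=1_{A'}s/(b+s)$ a *layer* if $\log s$ is affine and $A'$ is a union of at most two intervals. Put $\alpha(\zeta)=\int\zeta|u-s|$. If $|\log s-\phi|\ge t$ on $A'$, then (6.7) gives $\|\zeta\|^2\le\alpha(\zeta)/(1-e^{-t})$. By (6.6),
$$|E\zeta|\le\alpha(\zeta)/2+C\delta^2L/\min(t,1).\tag{6.8}$$

Suppose $\psi\le\ell\le\phi$. The increase is $\int_0^\infty\{\alpha(\zeta_t)+E\zeta_t\}\,dt$, where $\zeta_t$ has $s=e^{\ell-t}$ and $A'=A\cap\{v<s\}$. Use $|E\zeta_t|\le C$ for $t<\delta^2$, and (6.8) for $\delta^2\le t\le2L$. For $t>2L$ the integrand equals $P_n\zeta_t-\int_{A'}s\ge-e^{-t}$. The claim follows because
$$\int_0^1\alpha(\zeta_t)\,dt=\int_A\int_{\max(v,e^{\ell-1})}^{e^\ell}\frac{u-s}{b+s}\,ds\,dx\ge c\int_A\rho(v,e^\ell).$$

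Suppose $\phi\le\ell\le\psi$. The increase is the integral of $\alpha(\zeta)-E\zeta$ over two families of layers:

- $s=e^{\ell+t}$ and $A'=A\cap\{s<v\}$, for $0<t<1$;
- $s=e^t$ and $A'=A\cap\{\ell+1<t<\psi\}$, for $t\le C$.

Treat the first family as before. In the second, $\log s-\phi\ge1$ on $A'$. Use (6.8) with gap 1 when $t\ge-2L/\epsilon_0$. For smaller $t$, (6.1) and (6.7) give $|E\zeta|\le Ce^{\epsilon_0t}$. The total integral of $\alpha$ is
$$\int_A\int_{e^\ell}^v\frac{s-u}{b+s}\,ds\,dx\ge\frac12\int_A\rho(v,e^\ell).\qquad∎$$

**Lemma 6.3.** *If an affine $\ell$ satisfies $\phi<\ell<\psi$ on an interval $I$, or $\psi<\ell<\phi$ on $I$, then $\int_I\rho(v,e^\ell)\le C\delta^2L^2$.*

**Proof.** We may take $I=[x_0,x_1]$ compact. We build a concave competitor from $\psi$ by at most five replacements of the kind in Lemma 6.2, on disjoint intervals. On $I$ it moves $\psi$ at least as far as $\ell$. It lies between $\psi$ and $\phi$, so it cannot increase $\Pi$, and Lemma 6.2 then gives the claim.

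Suppose $\phi<\ell<\psi$ on $I$. Strictly separate the segment from the hypograph of $\phi$. The separating line can be taken nonvertical because $\phi$ is bounded above. This gives an affine $\ell^*\ge\phi$ with $\ell^*\le\ell$ on $I$. Use $\min(\psi,\ell^*)$.

Suppose $\psi<\ell<\phi$ on $I$. We may take $I\subset S$. On $I$, use the chord of $\phi$. We continue it to the right as follows, and symmetrically to the left.

Put $m=\min(\phi,\psi)$. If $m=-\infty$ on $(x_1,\infty)$, then $\psi=-\infty$ there, since its domain is an interval meeting $S$. In this case leave $\psi$ unchanged on the right.

Otherwise consider the slope $\{m(x)-\phi(x_1)\}/(x-x_1)$ for $x>x_1$. It is upper semicontinuous, tends to $-\infty$ as $x\downarrow x_1$, and equals $-\infty$ for large $x$. Let $x_2$ be its smallest maximizer, and let $\chi$ be the line through $(x_1,\phi(x_1))$ and $(x_2,m(x_2))$. Use $\chi$ on $[x_1,x_2]$ and $\min(\chi,\psi)$ on $[x_2,\infty)$.

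The result is concave, since the slope of $\chi$ is at most that of the chord and $\chi(x_2)\le\psi(x_2)$. On $[x_1,x_2)$ we have $m<\chi\le\phi$, hence $\psi<\chi\le\phi$. On the interval $\{x\ge x_2:\chi<\psi\}$ we have $m\le\chi$, hence $\phi\le\chi<\psi$. Both replacements are of the required kind. ∎

Write $\{|D|>3\}$ for the set where $\max(u,v)>e^3\min(u,v)$.

**Lemma 6.4.** *If $A$ is contained in $\{|D|>3\}$ or in a single piece, then*
$$\int_A\rho(v,u)\le C\delta^2L^3,\qquad \int_A|u-v|\le C\delta L^{3/2}G(A)^{1/2}+C\delta^2L^3 .$$

**Proof.** Where $|D|>3$, take the integer $j$ with $j+1\le\max(\phi,\psi)<j+2$. It lies between $\phi$ and $\psi$ at distance at least one from each, and $\rho(v,u)\le C\rho(v,e^j)$. For each $j$, the set where $j$ lies strictly between $\phi$ and $\psi$ consists of at most four intervals. Apply Lemma 6.3 for $-4L-2\le j\le C$. The set $\{\max(u,v)\le\delta^4\}$ contributes at most $\delta^2\int\bar v^{1/2}$.

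On a piece, $\psi$ is affine and $D$ is concave. Where $t<\pm D\le2t$ with $t\le3$, we have $\rho(v,u)\le C\rho(v,e^{\psi\pm t})$. Apply Lemma 6.3 with $\ell=\psi\pm t$ on the at most three intervals where $|D|>t$, for each dyadic $t\in[\delta/2,3]$. The set $\{|D|\le\delta\}$ contributes $O(\delta^2)$.

The second bound follows from Cauchy–Schwarz and $v\le2g+6\rho(v,u)$. ∎

**Lemma 6.5.** $\displaystyle\int_Z(1+|x|)^{k+1}(w\,dP_n+v\,dx)=o(\delta)$.

**Proof.** By symmetry, consider the part of $Z$ to the left of $a=\inf S\in\mathcal X$. Put $r=L^{-4}$. Near $a$, the convex function $V$ is bounded or decreasing. Since $\int_SV^{16}b^*<\infty$, we get $V\le CL^{1/4}$ on $[a+r,a+2r]$. By Lemma 6.4, $|D|$ cannot exceed 3 on all of this interval. So it contains a point $y$ with $\psi(y)\ge-CL^{1/4}$.

Lemma 6.4 also gives $\int_{a-r}^av^2\le C\delta^2L^3$. Hence $\int_{a-r}^av\le C\delta L^{-1/2}$, and $v(z)\le C\delta L^{7/2}$ for some $z\in[a-r,a)$. As $\psi(y)-\psi(z)\ge3$, concavity gives $v(x)\le v(z)e^{-(z-x)/r}$ for $x\le z$. Thus $\int_{-\infty}^a(1+|x|)^{k+1}v=O(\delta L^{-1/2})$.

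Fix $a'<a$ in $\mathcal X$. On $[a',a]$ we have $w\le Cv$. By (6.6), $P_n(I)\le C|I|+C\delta^2L$ for all intervals $I$. Integrating over the level sets of $v$ gives $P_n(w1_{[a',a]})=o(\delta)$. For $x<a'$, the exponential bound and (6.7) give $(1+|x|)^{k+1}w\le\delta^2g^{-\epsilon_0}$, which contributes $O(\delta^2)$. ∎

### 6.4 A Marshall-type Inequality

We now remove the powers of $L$ and bound $\Delta$ on $S$. For related inequalities without a mixture, see Dümbgen, Rufibach and Wellner (2007) and Kim, Guntuboyina and Samworth (2018).

Split $\{i\le V<i+1\}$ at a mode of $\phi$. By (A4)(i), we can cut it into polynomially many (in $i$) intervals of length at most one, on each of which $\phi$ and every $\log b_\theta$ have variation at most one. Call these the *cells of level $i$*. For a suitable $C_0\ge1$, the number $N=C_0i^{C_0}$ bounds the number of such cells, and also bounds $|x|$, $|\phi|$ and $|\log b_\theta|$ on them.

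**Lemma 6.6.** *For $0<\kappa<1/2$ and every interval $I$ inside a cell,*
$$|E(I)|+|\Delta(I)|\le C_\kappa\,\Omega(I),\qquad \Omega(I)=N^3\delta\{G(I)^\kappa+\delta^{1/9}\}.$$

**Proof.** The bound for $E$ follows from (6.6). Fix $x_0$ in the cell, and call a point $x$ of the cell *good* if $|\psi(x)-\phi(x_0)|\le4$. The good points form at most two intervals, on which $|D|\le5$. The other points form at most three intervals, on which $|D|>3$.

*Step 1.* Suppose that $I$ has no good point, or that it is good and lies in one piece. We show that $\int_I|u-v|\le C\Omega(I)$, which also bounds $\Delta(I)$.

If $N>\sqrt L$, this follows from Lemma 6.4. So let $N\le\sqrt L$. If $I$ has no good point, then $|u-v|\le Ce^N\rho(v,u)$ on $I$, and Lemma 6.4 again suffices.

Now let $I$ be good and inside a piece $[\tau,\tau']$. After splitting it into at most three parts, we may assume that $D$ does not change sign on $I$. By Lemma 6.4, points within $\delta^{1/4}$ of $\partial I$ contribute $O(\delta^{10/9})$. Take $y\in I$ with $r=\operatorname{dist}(y,\partial I)\ge\delta^{1/4}$ and $D(y)\ne0$. Put
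$$\sigma^2=r\,u(y)^2/g(y),\qquad \Lambda=N+\log(1/r).$$
Then $\sigma\ge\delta^{1/7}$ and $\log(1/\sigma)\le C\Lambda\le CL$. We claim that
$$|D(y)|\le C\delta\Lambda^{3/2}/\sigma.\tag{6.9}$$

Define a test function $h$ on $[\tau,\tau']$ as follows.

- If $D(y)>0$, let $h$ be affine on each side of $y$, with $h(y)=1$ and $h=0$ at the ends of the interval $\{D\ge0\}\cap[\tau,\tau']$.
- If $D(y)<0$, take a tangent $\ell$ to $D$ at $y$ and put $h=\min(\ell,0)/\max(|\ell(y)|,r|\ell'|)$.

In both cases $h$ is concave with at most two affine parts, and
$$hD\ge0,\qquad |D|\ge|D(y)|\,|h|,\qquad |h(x)|\le1+\frac{|x-y|}r,\qquad \int_{y-r}^{y+r}h^2\ge\frac r3.$$
Two integrations by parts and (6.5) give
$$\int_\tau^{\tau'}hw(u-v)\le|E(hw1_{(\tau,\tau')})|+P_n(|h|w1_{\{\tau,\tau'\}}).\tag{6.10}$$

Let $A_j=(\tau,\tau')\cap[j,j+1)$ and $s_j=\|hw1_{A_j}\|$. On $A_j$ we have $|h|\le B_j:=C(N+|j|)/r$. By (6.4) and (6.7), $s_j\le CB_je^{-c|j|}$, and $|h|w\le\delta^2g^{-\epsilon_0}$ for $|x|\ge C_1L-1$ if $C_1$ is large. Put $s^2=\sum_{|j|\le C_1L}s_j^2$. Since $I$ is good, $s\ge c\sigma$.

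Let $t=\min(|D(y)|,\delta^{1/2})$. Then $tB_j\le1$ for $|j|\le C_1L$. By (6.7),
$$hw(u-v)\ge|h|w^2g\,(1-e^{-t|h|}),$$
so the left side of (6.10) is at least $ts^2/2$. By (6.6), the right side is at most
$$C\delta\sum_{|j|\le C_1L}B_j\,\omega(s_j/B_j)+C\delta^2L^3/r .$$
The last term is at most $\delta\sigma$. For large $C_2$, the summands with $|j|>C_2\Lambda$ total at most $\sigma$. Each other summand is at most $Cs\sqrt\Lambda$. Therefore $ts^2\le C\delta s\Lambda^{3/2}$, and $t\le C\delta\Lambda^{3/2}/\sigma<\delta^{1/2}$. This proves (6.9).

It follows that $|u-v|(y)\le C\delta\Lambda^{3/2}\{g(y)/r\}^{1/2}$. The density $g$ is bounded, and is constant up to a factor $e$ on the cell. Integrating over $y$ gives $C_\kappa N^{3/2}\delta\,G(I)^\kappa$, as required.

*Step 2.* It remains to treat a good interval $I$ that contains knots. Let $\tau_1\le\tau_2$ be the first and last of them. Step 1 handles the two ends of $I$.

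On $I$, the functions $w/w(\tau_1)$ and $w(\tau_1)/w$ have supremum and variation at most $C$. Integrating from the nearest knot on the left, Step 1 gives $|R_n|\le Cw(\tau_1)\Omega(I)$ on $[\tau_1,\tau_2]$. Since $d\Delta=dR_n/w$, integration by parts gives $|\Delta((\tau_1,\tau_2])|\le C\Omega(I)$. ∎

**Lemma 6.7.** *For each polynomial $Q$, uniformly over intervals $I\subset S$,*
$$\Big|\int_IQ\,d\Delta\Big|+\Big|\int_IQw\,d\Delta\Big|\le C\delta\,G^*(I)^{1/6}+o(\delta).$$

**Proof.** On each cell, $w$ has variation at most $C$, because $v$ is unimodal and $\log b$ has variation at most one. By Lemma 6.6 with $\kappa=1/3$, the cells of level $i$ contribute at most
$$Ci^C\delta\,\{G(I)^{1/6}G(S\cap\{V\ge i\})^{1/6}+\delta^{1/9}\}.$$
Sum over $i\le\delta^{-c}$ with $c$ small, using the moments of $V$ and $\|g-g^*\|_1\to0$. This gives the stated bound.

On the rest $F$ of $S$, high moments of $V$ give $\int_F|Q|\,d(P_n+G)=O(\delta^2)$. Also $v\le Cg+6\rho(v,u)1_{\{|D|>3\}}$. Use Lemma 6.4 for $|x|\le CL$ and (6.4) for $|x|>CL$ to get $\int_F|Q|v=o(\delta)$. ∎

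### 6.5 The Limit Problem

For $\lambda\in\{0,1\}$, the *$\lambda$-problem* is the problem of Section 3.2 with $(W,Y)$ replaced by $(\lambda W,\lambda Y)$. We mark its functions by a superscript $\lambda$.

**Lemma 6.8.** *Let $(R_i,h_i)$ solve the $\lambda$-problem at $t_i$, for $i=1,2$. Put $t=t_1-t_2$, $h=h_1-h_2$, $\beta=t^\top Tb^*$ and $z=\beta+uh$. If $t=0$, the two solutions coincide. In general, whenever the integrals $\Gamma^\lambda_S(t_i)$ converge,*
$$t^\top\{\Gamma^\lambda_S(t_1)-\Gamma^\lambda_S(t_2)\}\le-\sum_{J\in\mathcal J}\int_Jz^2/g^*.\tag{6.11}$$

**Proof.** Fix $J$, and put $K=H_1-H_2$ and $q=u^2/g^*$. Then $K''=-w^*z$. By (L2), $Kh''=-H_1h_2''-H_2h_1''\ge0$ as a measure. For smooth $\chi\ge0$ with compact support in $J$, this gives $\int(\chi K)''h\ge0$, that is,
$$\int\chi\,\frac{(z-\beta)z}{g^*}\le\int(2\chi'K'+\chi''K)h.\tag{6.12}$$

Choose a smooth $\chi_0\le1$ comparable to $d\,e^{-|x|}$, with $|\chi_0'|\le C\chi_0/d$ and $|\chi_0''|\le C\chi_0/d^2$. For $\chi=\chi_0^\epsilon$ we have $|\chi'|\le C\epsilon\chi/d$ and $|\chi''|\le C\epsilon\chi/d^2$. We claim that, uniformly in small $\epsilon$,
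$$\int_J\frac\chi q\Big(\frac{K'^2}{d^2}+\frac{K^2}{d^4}\Big)\le C\int_J\frac{\chi K''^2}q=C\int_J\frac{\chi z^2}{g^*}.\tag{6.13}$$

Both $K$ and $K'$ vanish at the ends of $J$. On bounded parts of $J$, $q$ is bounded above and below. So next to a finite end, (6.13) is Hardy's inequality applied twice. At an end $+\infty$, $u$ is exponential, and (A4)(iii) gives $q(y)\le Ce^{-c(y-x)}q(x)$ for $y>x$. There we write $K'$ and $K$ as integrals from $+\infty$ and apply Young's convolution inequality twice. The end $-\infty$ is symmetric.

The right side of (6.13) is finite by (L3). Multiply $\chi$ by cutoffs whose first two derivatives are $O(1/d)$ and $O(1/d^2)$. Dominated convergence then extends (6.12) to this $\chi$. In $L^2(\chi/g^*)$ we obtain
$$\langle z-\beta,z\rangle\le C\epsilon\,\|z\|\,\|z-\beta\|.$$
For small $\epsilon$ this implies $\|z\|\le2\|\beta\|$. Letting $\epsilon\downarrow0$ gives
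$$\int_Jz^2/g^*\le\int_J\beta z/g^*\le\int_J\beta^2/g^* .$$

If $t=0$, then $z=0$, which proves uniqueness. In general, $z$ is integrable on $\bigcup\mathcal J$ and $\int_Jw^*z=0$ for each $J$. So $R_1-R_2$ is the indefinite integral of $-w^*z1_{\bigcup\mathcal J}$. The left side of (6.11) therefore equals $-\sum_J\int_J\beta z/g^*$. ∎

Let $U=\nabla_\theta\Pi(\theta,v)=\int T(1-w)\,d\Delta$ be the score at the profile fit.

**Lemma 6.9.** *Suppose $(\theta-\theta^*)/\delta\to t$ and $n^{-1/2}/\delta\to\lambda\in\{0,1\}$. Then the $\lambda$-problem has a solution at $t$, its integral $\Gamma^\lambda_S(t)$ converges, and $U/\delta\to\Gamma^\lambda(t)$. If $\mathcal J$ is empty, then also $\sup_x|\Delta(S_x)|=o(\delta)$.*

**Proof.** By uniqueness, it suffices to argue along subsequences. By Lemma 6.7 and Arzelà–Ascoli, we may assume that $\Delta(S_x)/\delta$ converges uniformly to a continuous function $A(x)$. On compact subintervals of $S$, $w\to w^*$ uniformly with bounded variation. Lemma 6.7 controls the ends of $S$. Hence, for every polynomial $Q$ and interval $I\subset S$,
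$$\delta^{-1}\int_IQ\,d\Delta\to\int_IQ\,dA,\qquad \delta^{-1}\int_IQw\,d\Delta\to\int_IQw^*\,dA,$$
and the improper integrals on the right converge.

With Lemma 6.5, this shows that $R_n/\delta\to R$ and $H_n/\delta\to H\ge0$ locally uniformly on $S$, where $dR=w^*dA$ and $H'=R$. By (6.5), Lemma 6.7 and the moments of $V$, both $H$ and $(1+|x|)R$ tend to zero at the ends of $S$.

Every $x\in S\setminus\bigcup\mathcal J$ is a limit of knots, since otherwise (6.4) would make $\phi$ affine near $x$. So $R(x)=H(x)=0$ at such points. In particular, $A=0$ if $\mathcal J$ is empty.

On $J\in\mathcal J$, the function $h_n=(\psi-\phi)/\delta$ is concave, so $u-v$ changes sign at most twice. Lemma 6.6 then gives $\int_I|u-v|\le C\Omega(I)$ for intervals $I\subset J$ inside a cell. Any concave function satisfies
$$|h(y)|\le Cr^{-1}\int_{y-r}^{y+r}|h|.\tag{6.14}$$
So $h_n$ is locally bounded, and along a subsequence it converges locally uniformly to a concave $h$.

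Passing to the limit in $\Delta=E+(u-v)\,dx$ gives (L1). If $H(x)>0$, a fixed neighborhood of $x$ eventually contains no knot, so $h$ is affine there. This completes (L2).

For (L3), take $r=c\,d(y)(1+|y|)^{-C}$, so that $u$ and $b^*$ vary by bounded factors on $[y-r,y+r]$. On $J$ we have $V\le C(1+|y|)$. The bound on $\int_I|u-v|$ and (6.14) give
$$u|h|\le C(1+|y|)^C(g^*)^\kappa d^{\kappa-1}.$$
Since $g^*\ge u$,
$$h^2u^2/g^*\le C(1+|y|)^Cu^{2\kappa-1}d^{2\kappa-2}.$$
As $\log u$ is affine on $J$, taking $\kappa$ close to $1/2$ proves (L3).

Finally, the part of $U/\delta$ from $S$ tends to $\int_ST(1-w^*)\,dA=\Gamma^\lambda_S(t)$. By Lemma 6.5, the part from $Z$ equals $\delta^{-1}\{P_n(T1_Z)-\int_ZTb\}+o(1)$, which tends to $\lambda Y-\mathcal It$. ∎

### 6.6 Proofs of the Theorems

**Proof of Theorem 3.1.** Apply Lemma 6.9 with $\theta=\theta^*+t/\sqrt n$ and $\delta=n^{-1/2}$. This gives a solution at every $t$, and it is unique by Lemma 6.8. By (6.11),
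$$(t_1-t_2)^\top\{\Gamma^\lambda(t_1)-\Gamma^\lambda(t_2)\}\le-(t_1-t_2)^\top\mathcal I(t_1-t_2),$$
so $\Gamma^\lambda$ has at most one zero.

The MLE is a profile fit with $U=0$. Suppose $\sqrt n|\hat\theta-\theta^*|\to\infty$ along a subsequence. Lemma 6.9 with $\delta=|\hat\theta-\theta^*|$ gives a zero of $\Gamma^0$ with $|t|=1$. But $R=h=0$ solves the $0$-problem at $t=0$, so $\Gamma^0(0)=0$, a contradiction.

Thus $\sqrt n(\hat\theta-\theta^*)$ is bounded. By Lemma 6.9 each of its limit points is a zero of $\Gamma$, so it converges to the unique zero. The limit for $\hat p=1-\int b_{\hat\theta}$ follows.

By Lemma 6.5, uniformly in $x$,
$$\hat p\hat F(x)=P_n(S_x)-\int_{S_x}b_{\hat\theta}-\Delta(S_x)+o(n^{-1/2}).\tag{6.15}$$
Lemma 6.7 now gives the rate for $\hat F$. ∎

**Proof of Theorem 3.2.** Put $\gamma=Tb^*/u$, which is locally Lipschitz on $S$. Assume (O), and set $H=0$ outside $\bigcup\mathcal J$. Since $\int_JR=0$ for each $J$,
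$$\int_{x_1}^{x_2}\gamma\,dR=\big[\gamma R-\gamma'H\big]_{x_1}^{x_2}.$$
Let each $x_i$ tend to its end of $S$, through points outside $\bigcup\mathcal J$ if possible, and otherwise within the last interval of $\mathcal J$ on that side. By (L2) the limit is zero. So $\Gamma^\lambda_S=0$ for $\lambda=0,1$, and $\hat t=\tilde t$. The normal limits follow from (3.1).

Conversely, suppose $\hat\theta-\tilde\theta=o_P(n^{-1/2})$. Then $\Gamma_S(\mathcal I^{-1}Y)=0$ almost surely. Replace $W$ by $W+N_0G^*$, where $N_0$ is an independent standard normal variable. A solution $(R,h)$ at $t$ becomes the solution $(R,h+N_0)$ at $t+N_0e_0$. The vector $\mathcal I^{-1}Y$ also moves by $N_0e_0$, so the identity persists.

The new process has independent increments. Hence $Y\sim N(0,\mathcal I)$ is independent of $\Gamma_S$, which depends only on increments within $S$. By Fubini's theorem, almost surely $\Gamma_S(t)=0$ for almost every $t$. For two such values, (6.11) gives $h_1=h_2-(t_1-t_2)^\top\gamma$ on each $J$.

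Fix $t_2$, divide by $|t_1|$, and let $t_1\to\infty$ with $t_1/|t_1|$ tending to any unit vector $a$. Since $h_1$ is concave, so is $-a^\top\gamma$. This holds for every $a$, so $\gamma$ is affine on $J$. ∎

**Proof of Theorem 3.3.** Let $\Pi(\theta)=\max_{v\in\mathcal V_n}\Pi(\theta,v)$. Under (O), Lemma 6.9 shows that for every sequence $\theta\to\theta^*$ and every choice of profile fits,
$$U=n^{-1/2}Y-\mathcal I(\theta-\theta^*)+o(n^{-1/2}+|\theta-\theta^*|).$$
The function $\Pi(\theta)$ is Lipschitz. Along a segment, its derivative is given almost everywhere by $U$ at any maximizer. Put $\pi(t)=Y^\top t-t^\top\mathcal It/2$. Integration gives, for $t=o(\sqrt n)$,
$$n\{\Pi(\theta^*+t/\sqrt n)-\Pi(\theta^*)\}=\pi(t)+o(1+|t|^2).\tag{6.16}$$

Let $\bar\Pi(\theta)$ be the same maximum restricted to $\int(b_\theta+v)=1$. It equals $n^{-1}\max_f\mathcal L_n-1$. We claim that, for $t_n\to t$,
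$$n\{\bar\Pi(\theta^*+t_n/\sqrt n)-\Pi(\theta^*)\}\to\min_s\{\pi(t+se_0)+s^2/2\}.\tag{6.17}$$
The minimum exists because $e_0^\top\mathcal Ie_0=G^*(Z)<1$.

Multiplying a normalized mixture by $e^{s/\sqrt n}$ moves $\theta$ by $se_0/\sqrt n$ and lowers its value of $\Pi$ by $(s^2/2+o(1))/n$. With (6.16), this gives the upper bound in (6.17).

For the lower bound, take the minimizer $s=-e_0^\top\nabla\pi(t+se_0)$, and a profile fit $v$ at $\theta^*+(t+se_0)/\sqrt n$. By (6.5), the total mass of this mixture is $1-e_0^\top U=1+(s+o(1))/\sqrt n$. Normalizing raises $\Pi$ by $(s^2/2+o(1))/n$ and yields the parameter $\theta^*+(t+o(1))/\sqrt n$.

The map $(\theta,a)\mapsto\Pi(\theta,e^av)$ has locally bounded second derivatives, and its gradient at the fit is $O(n^{-1/2})$. So the remaining move to $\theta^*+t_n/\sqrt n$, with total mass kept at one, costs $o(1/n)$. This proves (6.17).

By the Sherman–Morrison formula, the right side of (6.17) equals
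$$\pi(\tilde t)-\tfrac12(t-\tilde t)^\top\Sigma^{-1}(t-\tilde t).$$
The maximizer under $p=p^*$ is consistent by the proof of Proposition 3.1. At this maximizer, $\Pi(\theta)\ge\bar\Pi(\theta^*)=\Pi(\theta^*)-O(1/n)$. By (6.16), it is therefore within $O(n^{-1/2})$ of $\theta^*$. The surface $p=p^*$ has tangent plane $\mu^\top t=0$. Hence the statistic converges to
$$\min_{\mu^\top t=0}(t-\tilde t)^\top\Sigma^{-1}(t-\tilde t)=\frac{(\mu^\top\tilde t)^2}{\mu^\top\Sigma\mu}\sim\chi_1^2.\qquad∎$$

**Proof of Theorem 3.4.** Here $\mathcal J$ is empty, so (O) holds. The statement about $\hat F$ follows from (6.15), Lemma 6.9 and Theorem 3.2.

The measure $\nu=-d\phi'$ charges every open subinterval of $S$. Let $\mathcal H$ be the linear span of $1$, $y$, and the functions $y\mapsto\int_I(x-y)_+\,\nu(dx)$, where $I\subset S$ is a compact interval. For $h\in\mathcal H$, the densities proportional to $f^*e^{sh}$ are log-concave for small $|s|$. The corresponding mixture score is $w^*(h-\int hf^*)$.

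Suppose $z\in L^2(G^*)$ is orthogonal to $w^*\mathcal H$. Then the continuous function $x\mapsto\int(x-y)_+z(y)u(y)\,dy$ vanishes $\nu$-almost everywhere, hence on all of $S$. So $z=0$ a.e. on $S$, and the scores above are dense among the mean-zero functions supported on $S$. Conversely, the score of any two-sided nuisance path vanishes on $Z$, because the mixture is at least $b^*=g^*$ there.

The efficient score for $\theta$ therefore equals the ordinary score $T$ on $Z$ and is constant on $S$. Since it has mean zero, it is
$$T1_Z-\frac{\mathcal Ie_0}{G^*(S)}1_S .$$
Its covariance is $\Sigma^{-1}$, and the efficient influence function is $\mathcal I^{-1}T1_Z-e_0$. By (3.1) and Theorem 3.2, $\hat\theta$ is asymptotically linear with this influence function. It is therefore regular and efficient (van der Vaart, 1998, Lemma 25.23), and so is its smooth transform $(\hat p,\hat\xi)$. ∎
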